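# Exact Poly-Time Learning of Oblique Decision Trees from Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblique decision tree tests an arbitrary halfspace at each node. We give a polynomial-time algorithm that learns such a tree exactly from membership and equivalence queries, and hence also from membership queries and random examples. The depth, size and dimension are unrestricted, and the learner sees only class labels. The same algorithm learns sums of trees. It requires a general position assumption, which an arbitrarily small random shift of the thresholds ensures. Without this assumption, we give a quasi-polynomial algorithm.

To our knowledge, earlier algorithms for oblique trees were exponential in the dimension or in the number of splits, apart from special cases such as axis-parallel trees and single convex polytopes.

## 1 Introduction

Decision trees with linear splits go back to CART (Breiman et al., 1984) and are usually fitted by greedy heuristics (Murthy et al., 1994). Trees were also among the first targets of model extraction attacks (Tramèr et al., 2016). We ask whether an oblique tree can be learned in polynomial time.

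Random examples are unlikely to suffice. An intersection of $s$ halfspaces is an oblique tree with $s$ splits, and learning it is hard under cryptographic assumptions (Klivans and Sherstov, 2009; Daniely and Vardi, 2021).

With membership queries, two special cases were solved in the 1990s. The first is trees whose splits read a single coordinate (Kushilevitz and Mansour, 1993; Bshouty, 1995; Beimel et al., 2000). The second is intersections of halfspaces over $\mathbb R^d$ (Baum, 1991; Kwek and Pitt, 1998). The former algorithms rely on the product structure of the domain, and the latter on convexity. A general oblique tree has neither.

One can instead treat the tree as an arbitrary function of $s$ halfspaces. The resulting bounds are exponential in $d$ (Ben-David et al., 1997), or exponential in $s$ even under product or Gaussian distributions (Gopalan et al., 2012; Diakonikolas et al., 2024). We give:

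1. A **polynomial-time** exact learner for oblique trees, and sums of them, in general position.
2. A **quasi-polynomial-time** exact learner with no general position assumption.

Our starting point is the algorithm of Daniely and Granot (2023) for extracting three-layer ReLU networks. They collect hyperplanes on which the network breaks, and identify the first layer by a crossing test: a first-layer break continues through the other hyperplanes, while a second-layer break does not. They then peel off the first layer. Related observations appear in Rolnick and Kording (2020) and Carlini et al. (2020).

A tree has the same asymmetry, since a split has no effect beyond the hyperplane of any of its ancestors. We use this to peel a tree of any depth.

## 2 Results

We work with a class that contains both trees and sums of trees. A *forest* has a set $V$ of at most $s$ nodes, where $s\ge2$. Each node $v$ has a nonconstant affine function $h_v(x)=\langle w_v,x\rangle+\theta_v$ on $\mathbb R^d$. Its zero set is $H_v$, and the open sides are $H_v^+$ and $H_v^-$.

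Each node is either a root or is attached to one side of a parent, with no cycles. A side may have any number of children. If the path from a root to $v$ leaves $t$ through side $b$, we say that $v$ lies *below side $b$ of $t$*. Let $R_v$ be the intersection of all such $H_t^b$, with $R_v=\mathbb R^d$ for a root. The forest computes

$$f(x)=c_0+\sum_{v\in V}\sum_{b\in\{+,-\}}c_{v,b}\,\mathbf 1[x\in R_v\cap H_v^b].\tag{1}$$

These are the real-valued alternating decision trees of Freund and Mason (1999), with halfspace tests. An ordinary tree has one root, at most one child per side, and constants only at its leaves. Class labels are encoded as integers.

We assume that the coefficients of each $h_v$ are integers of magnitude at most $2^B$, and that the constants are $B$-bit rationals. The learner knows $d$, $s$ and $B$.

A point is *general* if it is rational and lies on no $H_v$. We consider $f$ only at general points, so ties play no role. A *membership query* returns $f(x)$. An *equivalence query* takes a hypothesis and returns a general point at which it is wrong, if there is one. We write $\ell$ for the largest bit length of such a counterexample.

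### 2.1 Regular Forests

A forest is *regular* if its hyperplanes are distinct and none of them contains a nonempty intersection of two others. Section 3.3 shows that an arbitrarily small random shift of the thresholds makes any forest regular with high probability.

**Theorem 1.** There is a randomized algorithm that, given membership and equivalence queries to a regular forest $f$, outputs with probability at least $1-\delta$ a forest with at most $s$ nodes that equals $f$ at every general point. It makes $O(s^3)$ equivalence queries and runs in time $\mathrm{poly}(s,d,B,\ell,\log(1/\delta))$.

### 2.2 Arbitrary Forests

**Theorem 2.** There is a deterministic algorithm that, given membership and equivalence queries to any forest $f$, outputs a program that equals $f$ at every general point. It runs in time $(sd)^{O(\log s)}\mathrm{poly}(B,\ell)$. The same bound holds for evaluating its hypotheses on $\ell$-bit inputs.

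Equivalence queries can be replaced by random examples. Following Angluin (1988), test the $j$th hypothesis on $\lceil\epsilon^{-1}\ln(2^j/\delta)\rceil$ fresh examples. The probability of ever accepting a hypothesis with error above $\epsilon$ is at most $\delta$.

**Corollary 3.** Let $\mathcal D$ be any distribution on general points of bit length at most $\ell$. From membership queries and examples, one can find $\hat f$ with $\Pr_{\mathcal D}[\hat f(x)\ne f(x)]\le\epsilon$, with probability at least $1-\delta$. The time is that of Theorem 1 or Theorem 2, respectively, multiplied by $\mathrm{poly}(1/\epsilon,\log(1/\delta))$.

Membership queries alone cannot suffice. Two parallel splits can hide a thin slab in any of $2^{\Omega(B)}$ disjoint positions.

### 2.3 Novelty of the Reconstructions

Two difficulties separate our setting from that of Daniely and Granot.

First, their assumptions make a first-layer hyperplane visible everywhere. The root of a tree may be visible nowhere. For instance, it may separate two bounded positive regions, with the label $0$ on both of its sides. We do not try to find such splits. We group the visible splits by how they interact, and show that the groups contribute additively. Each group then contains a split that passes the crossing test.

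Second, their peeling step inverts the first layer, which requires at most $d$ hyperplanes. When $s\gg d$, most sign patterns belong to no input. Our decomposition uses only points near the triangles spanned by counterexamples.

Several ingredients have precedents. Detecting sums through mixed differences is standard for read-once formulas, whose variables can be set freely (see Shpilka and Volkovich, 2014). Splitting along a hyperplane that cuts no other piece resembles the free cuts of Paterson and Yao (1990). The recursion behind Theorem 2 is in the spirit of Ehrenfeucht and Haussler (1989), with the jump across a hyperplane as a third branch.

## 3 Proofs

### 3.1 Notations and Terminology

Let $\mathcal H$ be a set of hyperplanes with integer coefficients of magnitude at most $2^B$. The *sign vector* of a general point records its side of each hyperplane. An *$\mathcal H$-function* is a rational-valued function on general points that depends only on the sign vector.

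Exchanging the names of the two sides of a node does not change the function computed. We may therefore assume that the learner and the target orient each known hyperplane in the same way.

The *shape* of a forest is everything except its constants. Its *features* are the constant $1$ and the indicators in (1). Two nodes are *comparable* if one is an ancestor of the other.

### 3.2 Piecewise Constant Functions

We use three procedures, all of which know $B$ but not $\mathcal H$.

- $\mathsf{PROBE}$ takes a rational point $p$ that lies on exactly one or two hyperplanes of $\mathcal H$, together with those hyperplanes. For each choice of their sides, it returns a general point that has the chosen signs and agrees with $p$ on all other hyperplanes. We call these the *probes* of $p$.
- $\mathsf{SHIFT}(a,y)$ takes general points $a,y$. It returns $\tilde y$ with the same sign vector as $y$, such that no point of the segment $[a,\tilde y]$ lies on two hyperplanes.
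- $\mathsf{FIND}(x,y)$ takes general points at which an $\mathcal H$-function has different values. Using membership queries, it returns a hyperplane of $\mathcal H$ that separates them.

**Lemma 4.** These procedures can be implemented in deterministic polynomial time. On inputs of bit length $L$, all points they produce or query have bit length $d^{O(1)}\cdot O(B+L)$.

Finding a hyperplane by binary search is classical (Baum, 1991). Appendix B gives a complete proof of the lemma.

### 3.3 General Position Assumption

The two lemmas of this section are proved in Appendix A.

**Lemma 5.** Take any forest, and add to each $\theta_v$ an independent uniform element of a set of $M$ rationals. The result is regular except with probability $s^3/M$. Any fixed rational point is general except with probability $s/M$.

For example, take the multiples of $2^{-2k}$ in $(0,2^{-k}]$. This increases $B$ by $O(k)$, and regularity fails with probability at most $s^32^{-k}$.

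A finite set $X$ of general points is *transversal* if:

- no point of a segment between two members of $X$ lies on two hyperplanes;
- no point of a triangle spanned by three members of $X$ lies on three hyperplanes.

**Lemma 6.** Let the forest be regular, and let up to $m$ general points arrive adaptively. Each can be replaced on arrival by a random point with the same sign vector, so that the resulting set is transversal with probability at least $1-\delta$. This needs no queries. The time and bit length per point are polynomial in $d,B,\ell$ and $\log(ms/\delta)$.

### 3.4 Reconstruction of a Regular Forest: Proof of Theorem 1

The learner keeps a set $X$ of counterexamples, perturbed as in Lemma 6, and a set $S\subseteq V$ of nodes whose hyperplanes it knows. Both start empty. We assume throughout that $X$ is transversal. Each round collects hyperplanes, arranges them into a shape, and fits the constants to $X$.

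#### 3.4.1 Collecting hyperplanes

A *site* is one of the following:

- a point of $X$, which is its own probe;
- a point where a segment between two points of $X$ meets $H_v$, for $v\in S$;
- a point where a triangle spanned by three points of $X$ meets $H_u\cap H_v$, for distinct $u,v\in S$.

We parametrize each triangle by barycentric coordinates, so it does not matter if its corners are collinear. A hyperplane that meets the triangle does so in a chord. By transversality, two chords have no common endpoint, so they meet in at most one point. Hence there are $O(|X|^3s^2)$ sites. Each site lies only on the hyperplanes that define it, so $\mathsf{PROBE}$ applies.

Query all probes. A *conflict* is a pair of probes with the same signs on $S$ but different values. Given a conflict, $\mathsf{FIND}$ returns a hyperplane outside $S$. Add it to $S$ and repeat. This happens at most $s$ times in the entire run. From now on, assume that there is no conflict.

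For $x,y\in X$ and $v\in S$, define the *jump* $J_v(x,y)$ as follows. It is $0$ if $[x,y]$ misses $H_v$. Otherwise, take the two probes at the crossing, and subtract the value on the side of $x$ from the value on the side of $y$. Thus $J_v(y,x)=-J_v(x,y)$.

The probes at the two ends of an interval between consecutive sites of $[x,y]$ have the same signs on $S$, and hence the same value. Telescoping gives

$$f(y)-f(x)=\sum_{v\in S}J_v(x,y).\tag{2}$$

This holds even if the segment crosses unknown hyperplanes.

#### 3.4.2 Identifying a top split

At a site on $H_u\cap H_v$, let $f_{\pm\pm}$ be the values at the four probes. The *mixed difference* there is

$$D_{uv}=f_{++}-f_{+-}-f_{-+}+f_{--}.$$

It is symmetric in $u$ and $v$. The learner records two things.

- The graph $G$ on $S$ joins $u$ and $v$ if $D_{uv}\neq0$ at some site.
- For distinct $v,t\in S$, the node $v$ is *seen on side $b$ of $t$* if some site has two probes in $H_t^b$ that differ only in the sign of $v$ and have different values.

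A *top* of a set $K\subseteq S$ is a node $t\in K$ such that no other node of $K$ is seen on both sides of $t$. This is our crossing test.

**Lemma 7.** If $K$ is nonempty and the induced graph $G[K]$ is connected, then $K$ has a top.

*Proof.* Each term of (1) depends only on the signs along one path from a root. If $u$ and $v$ are incomparable, no term depends on both, so $D_{uv}=0$ at every site. Thus adjacent nodes of $G$ are comparable.

Let $t$ be a node of $K$ of least depth in the target. Let $A$ consist of $t$ and its descendants in $K$. Suppose that $u\in K$ is adjacent to $v\in A$. If $u$ is a descendant of $v$, then $u\in A$. Otherwise $u$ is an ancestor of $v$, so $u$ and $t$ lie on one path from a root. The choice of $t$ again gives $u\in A$. By connectivity, $A=K$.

So every $v\in K\setminus\{t\}$ lies below some side $b$ of $t$. Every term that depends on the sign of $v$ vanishes on $H_t^{-b}$. Hence $v$ is not seen on side $-b$, and $t$ is a top. ∎

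The following procedure is therefore well defined. It breaks ties by order of discovery.

> **Algorithm 1: $\mathsf{BUILD}(K)$**
>
> 1. If $K$ is empty, return the empty shape.
> 2. If $G[K]$ is disconnected, return the union of the shapes built from its components.
> 3. Choose a top $t$ of $K$. Let $K_+$ be the nodes of $K\setminus\{t\}$ seen on side $+$ of $t$, and let $K_-$ be the rest of $K\setminus\{t\}$.
> 4. Return the shape with root $t$, with the roots of $\mathsf{BUILD}(K_b)$ attached to its side $b$.

Each node of $K$ is used once. The chosen top need not be an ancestor of the others in the target. The analysis below works for any top.

#### 3.4.3 Separating the components

For $K\subseteq S$, put $J_K=\sum_{v\in K}J_v$. Let $R$ be a convex set. Call $(K,R)$ *closed* if $D_{uv}=0$ whenever $v\in K$, $u\in S\setminus K$, and the site belongs to a triangle with corners in $X\cap R$.

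**Lemma 8.** If $(K,R)$ is closed, there is a function $\pi:X\cap R\to\mathbb Q$ with $J_K(x,y)=\pi(y)-\pi(x)$ for all $x,y\in X\cap R$.

*Proof.* Fix distinct $x,y,z\in X\cap R$, and set

$$C_v=J_v(x,y)+J_v(y,z)+J_v(z,x).$$

Draw the parametrizing triangle in the plane, with its corners in counterclockwise order. Let $n_v\in\mathbb R^2$ be the gradient of $h_v$ in this plane.

If $H_v$ misses the triangle, then $C_v=0$. Otherwise, direct its chord so that $H_v^+$ is on the left. The sites divide the chord into intervals. At either end of an interval, the probes give a value on its $+$ side and a value on its $-$ side. Since there is no conflict, both ends give the same two values. Call their difference the jump on that interval.

The boundary of the triangle crosses from $-$ to $+$ at the head of the chord, and from $+$ to $-$ at its tail. So $C_v$ is the jump on the last interval minus the jump on the first.

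Where the chord crosses $H_u$, the jump changes by $D_{uv}$ if $h_u$ is increasing along the chord, and by $-D_{uv}$ otherwise. The function $h_u$ is increasing exactly when $\det(n_u,n_v)>0$. Therefore

$$C_v=\sum_u\operatorname{sign}\det(n_u,n_v)\,D_{uv},$$

where $u\in S$ ranges over the chords that cross the chord of $v$.

Sum this over $v\in K$. The terms with $u\notin K$ vanish by closedness. The others cancel in pairs, since $D_{uv}$ is symmetric and the determinant is antisymmetric. Hence

$$J_K(x,y)+J_K(y,z)+J_K(z,x)=0.$$

By antisymmetry of $J_K$, this also holds when two of the points coincide. If $X\cap R$ is nonempty, fix $x_0$ in it and take $\pi(x)=J_K(x_0,x)$. ∎

#### 3.4.4 Peeling

**Lemma 9.** If $(K,R)$ is closed, some forest $g$ of shape $\mathsf{BUILD}(K)$ satisfies $g(y)-g(x)=J_K(x,y)$ for all $x,y\in X\cap R$.

*Proof.* We use induction on $|K|$. If $K$ is empty, take $g=0$. If $G[K]$ is disconnected, then $(K',R)$ is closed for each component $K'$, and we add the forests of the components.

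Otherwise, let $t$ be the chosen top and put $R_b=R\cap H_t^b$. By the definitions of a top and of $K_\pm$,

$$\text{every node of }K\setminus\{t\}\text{ seen on side }b\text{ of }t\text{ belongs to }K_b.\tag{3}$$

We first check that $(K_b,R_b)$ is closed. Suppose that $D_{uv}\ne0$, with $v\in K_b$, at a site of a triangle with corners in $X\cap R_b$. Then $u\in K$, because $(K,R)$ is closed. The triangle lies in $H_t^b$, so $u\ne t$ and all four probes lie in $H_t^b$. Since $D_{uv}\neq0$, two of these probes differ only in the sign of $u$ and have different values. Thus $u\in K_b$ by (3).

Let $g_b$ be the forest that the induction hypothesis gives for $(K_b,R_b)$. Let $\pi$ be the function that Lemma 8 gives for $(K,R)$.

For $x,y\in X\cap R_b$ we have $J_t(x,y)=0$. By (3), we also have $J_v(x,y)=0$ for all $v\in K_{-b}$. Hence

$$\pi(y)-\pi(x)=J_K(x,y)=J_{K_b}(x,y)=g_b(y)-g_b(x).$$

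So $\pi-g_b$ equals a constant $\gamma_b$ on $X\cap R_b$. The forest

$$g=\sum_{b\in\{+,-\}}\mathbf 1_{H_t^b}\cdot(g_b+\gamma_b)$$

has shape $\mathsf{BUILD}(K)$ and equals $\pi$ on $X\cap R$. ∎

The pair $(S,\mathbb R^d)$ is trivially closed. By Lemma 9 and (2), after adding a constant, **some forest of shape $\mathsf{BUILD}(S)$ agrees with $f$ on $X$**. Its constants can be found by solving a linear system.

#### 3.4.5 Counting the rounds

> **Algorithm 2: Learn a regular forest**
>
> 1. Enlarge $S$ until there is no conflict.
> 2. Compute $\mathsf{BUILD}(S)$, and solve for constants that fit $f$ on $X$.
> 3. Ask an equivalence query. If there is no counterexample, stop.
> 4. Perturb the counterexample as in Lemma 6, add it to $X$, and go to step 1.

The *record* at step 2 consists of $S$, the edges of $G$, and the relation "$v$ is seen on side $b$ of $t$". Sites persist as $X$ and $S$ grow, and the values of their probes do not change. So the record only grows. It has at most

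$$s+\binom s2+2s(s-1)\le3s^2$$

entries, and it determines the shape.

Suppose that a counterexample leaves the record unchanged. The hypothesis uses only hyperplanes of the target, so it is also wrong at the perturbed counterexample $\tilde x$. The next hypothesis has the same features and is right at $\tilde x$. Their difference is a linear combination of the features that vanishes on the old set $X$ but not at $\tilde x$. Hence adding $\tilde x$ increases the rank of the matrix of feature vectors.

This rank is at most $2s+1$. There are therefore at most $m=(3s^2+1)(2s+2)$ rounds. We apply Lemma 6 with this $m$.

Each probe is computed from at most three points of $X$ and two hyperplanes of the target, so bit lengths do not accumulate between rounds. Each round takes polynomial time. This proves Theorem 1. ∎

### 3.5 Reconstruction of an Arbitrary Forest: Proof of Theorem 2

If a hyperplane is used at several nodes, a top need not exist. We show that each hyperplane still simplifies the function, either on one of its sides or on the hyperplane itself.

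#### 3.5.1 Three ways to simplify

The *weight* of an $\mathcal H$-function $g$ is the least $n$ such that $g=\sum_{i=1}^nc_i\mathbf 1_{P_i}$, where each $P_i$ is the intersection of a list of open sides of members of $\mathcal H$. By (1), $f$ has weight at most $2s+1$.

For $H\in\mathcal H$, put $g_H^\pm=g\cdot\mathbf 1_{H^\pm}$. For a rational point $p\in H$ on no other hyperplane, let $g_H^0(p)$ be the value at the $+$ probe of $p$ minus the value at its $-$ probe.

We identify $H$ with a space of one dimension less, by eliminating a coordinate. Then $g_H^0$ is a function of the same kind, with respect to the traces of the other hyperplanes on $H$. The bound $B$ becomes at most $2B+1$. A query to any of the three functions costs at most two queries to $g$.

**Lemma 10.** If $g$ has weight $n$, then for every $H\in\mathcal H$, one of $g_H^0,g_H^+,g_H^-$ has weight at most $2n/3$.

*Proof.* In a shortest representation, no list contains both sides of $H$. Let $n_\pm$ be the number of lists containing $H^\pm$. Then $g_H^+$ has weight at most $n-n_-$, and $g_H^-$ has weight at most $n-n_+$.

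A term whose list does not mention $H$ has no jump across it. Every other term contributes at most one term to $g_H^0$, defined by the traces of its remaining halfspaces. So $g_H^0$ has weight at most $n_++n_-$. The three bounds sum to $2n$. ∎

#### 3.5.2 The recursive learner

We define a learner $\mathsf L(g,n)$ that makes predictions, receives counterexamples, and may *give up*. The learner $\mathsf L(g,0)$ predicts $0$ and gives up at its first counterexample.

For $n\ge1$, put $n'=\lfloor2n/3\rfloor$. The learner keeps a list of known hyperplanes, initially empty. Each known $H$ has a *mode* $b\in\{0,+,-\}$ and a child $\mathsf L(g_H^b,n')$.

A new hyperplane starts in mode $0$. When its child gives up, it moves to the next mode in the order $0,+,-$, with a fresh child. If its third child gives up, so does $\mathsf L(g,n)$.

The *core* is the intersection of the sides $H^{-b}$, over the known hyperplanes in modes $b\ne0$. The learner may also hold an *anchor*: a general point $a$ in the core, together with $g(a)$. It starts without an anchor, and erases the anchor whenever a mode changes.

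At a general point $x$, the prediction and the response to a mistake are as follows.

1. **The point is outside the core.** Take the first known $H$ whose mode $b$ is nonzero and satisfies $x\in H^b$. Use the prediction of its child. Since $g(x)=g_H^b(x)$, a mistake is a counterexample for that child, and we pass it on.

2. **The point is in the core and there is no anchor.** Predict $0$. On a mistake, make $x$ the anchor.

3. **The point is in the core and the anchor is $a$.** Let $\tilde x=\mathsf{SHIFT}(a,x)$. The core is convex, so every known hyperplane crossed by $[a,\tilde x]$ is in mode $0$. Ask its child for the jump at the crossing point. Predict $g(a)$ plus the sum of these jumps, each signed by the direction of crossing.

   On a mistake, compute the true jumps by probing. If some child was wrong, pass its crossing point to it. Otherwise, the true jumps do not sum to $g(\tilde x)-g(a)$, so the telescoping in (2) fails. Two of the probes or endpoints then have the same signs on all known hyperplanes and different values. Apply $\mathsf{FIND}$ to them, and add the new hyperplane to the list.

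#### 3.5.3 Analysis

If $g$ has weight at most $n$, then $\mathsf L(g,n)$ never gives up. This is clear for $n=0$. For $n\ge1$, Lemma 10 and induction show that every hyperplane has a mode whose child never gives up.

Let $T(n)$ be the largest number of counterexamples that $\mathsf L(g,n)$ can receive, over all $g$ with at most $s$ hyperplanes and of any weight. Then $T(0)=1$.

For $n\geq 1$, each counterexample is passed to a child, finds a hyperplane, or sets an anchor. There are at most $3s$ children, $s$ hyperplanes and $2s+1$ anchors. Hence

$$T(n)\le3s\,T(n')+3s+1\le7s\,T(n').$$

Run $\mathsf L(f,2s+1)$, using its prediction rule as the hypothesis. The recursion has depth $O(\log s)$, so the hypothesis is exact after $s^{O(\log s)}$ counterexamples.

A prediction calls at most $s$ children. A membership query at depth $j$ costs at most $2^j$ queries to $f$. By Lemma 4, moving a point up or down one level increases the sum of its bit length and the current coefficient bound by a factor polynomial in $d$. Anchors are counterexamples received from the level above, so bit lengths do not accumulate within a level. The total time is $(sd)^{O(\log s)}\mathrm{poly}(B,\ell)$. ∎

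## 4 Discussion and Social Impact

Oblique trees in general position are learnable in polynomial time with queries, whatever their depth. For arbitrary trees we obtain only a quasi-polynomial bound, and whether it can be made polynomial remains open.

There are other limitations. The output has the form (1) and need not be an ordinary tree. Inputs on a splitting hyperplane are excluded. The queries use polynomially many bits of precision, and the exponents are large. For an ensemble, the oracle must return the sum of the trees, and a majority vote is not covered.

The results show that hiding leaf identifiers and confidence scores does not, in principle, prevent the extraction of a single tree. Our algorithms do not address services that limit the precision of their inputs.

## Appendix A: Regular Forests

For a rational point $p$ with common denominator $q$, put $\rho(p)=1/(qd2^B)$. If $h(p)\neq0$ for the integer equation $h$ of one of the hyperplanes, then $|h(p)|\ge1/q$. So the open ball of radius $\rho(p)$ around $p$ meets only hyperplanes that pass through $p$.

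*Proof of Lemma 5.* Fix all thresholds except $\theta_t$. At most one value of $\theta_t$ makes $H_t$ contain a given nonempty set. Apply this to the sets $H_u$ and the nonempty sets $H_u\cap H_v$, for $u,v\ne t$. A union bound over at most $s^3$ events gives the first claim. Applying it to a single point gives the second. ∎

*Proof of Lemma 6.* Replace each arriving point $x$ by a uniform point of a product grid with $M$ values per coordinate, inside the open ball of radius $\rho(x)$. A nonzero affine function vanishes at this point with probability at most $1/M$.

We require the matrix $(h_v(p))_{v,p}$ to be nonsingular in two cases:

- for any two nodes and any two of the perturbed points;
- for any three nodes whose hyperplanes have a common point, and any three of the perturbed points.

This implies transversality, because the barycentric coordinates of a forbidden point would lie in the kernel of such a matrix.

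Suppose that these conditions hold before a new point arrives. Expand each new determinant along the column of that point.

In the first case we get a combination of $h_u$ and $h_v$. Its coefficients are nonzero because the earlier point is general. The two functions are linearly independent because $H_u\ne H_v$.

In the second case we get a combination of $h_u,h_v,h_t$ whose coefficients are nonzero $2\times2$ minors. These functions are linearly independent, since otherwise $H_t\supseteq H_u\cap H_v\neq\emptyset$, contrary to regularity.

So every new determinant is a nonzero affine function of the new point. There are at most $2m^3s^3$ determinants in all, and $M=\lceil2m^3s^3/\delta\rceil$ suffices. ∎

## Appendix B: Correctness of the Algorithms

*Proof of Lemma 4.*

**PROBE.** Two distinct hyperplanes through $p$ have linearly independent normals. Solve a linear system for a vector $e$ whose inner products with the one or two given normals are the desired signs $\pm1$. Return $p+\epsilon e$, where $\epsilon>0$ and $\epsilon\|e\|_1<\rho(p)$.

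**SHIFT.** Put $\tilde y=y+(\epsilon,\epsilon^2,\dots,\epsilon^d)$. For distinct hyperplanes with equations $h,h'$, the affine function

$$\psi(z)=h(a)h'(z)-h'(a)h(z)$$

is nonzero. So $\psi(\tilde y)$ is a nonzero polynomial in $\epsilon$.

After clearing denominators, its coefficients are integers bounded by some $A$ that can be computed from $a,y,B$. For $0<\epsilon<1/(A+1)$, the lowest nonzero term is larger in magnitude than the sum of the others. Hence $\psi(\tilde y)\ne0$. Choose such an $\epsilon$ with $d\epsilon<\rho(y)$, so that the sign vector is preserved.

Since $\psi(a)=0$, the function $\psi$ vanishes nowhere else on $[a,\tilde y]$. It does vanish on the intersection of the two hyperplanes, and $a$ is general. So the segment avoids that intersection.

**FIND.** Replace $y$ by $\mathsf{SHIFT}(x,y)$, and parametrize the segment by $t\in[0,1]$. Crossings occur at parameters $h(x)/(h(x)-h(y))$, whose denominators are at most a computable bound $Q$.

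Take the least $r$ with $2^r>2Q^2$. The parameters $0$, $1$ and the odd multiples of $2^{-r}$ in between all give general points. Binary search finds two consecutive ones with different values.

The interval between them contains a crossing and is shorter than $Q^{-2}$. So it contains exactly one fraction with denominator at most $Q$, which continued fractions recover. This gives a point $p$ on a unique hyperplane $H$, with different values on the two sides of $H$ near $p$.

Choose $x',y'$ on the segment, on opposite sides of $p$ and within distance $\rho(p)/2$ of it. For $i=1,\dots,d$, put $x_i=x'+\epsilon e_i$, where $0<\epsilon<\min\{\rho(x'),\rho(p)/2\}$. Each segment $[x_i,y']$ crosses only $H$, and its endpoints have different values. The same search finds its crossing point $p_i$.

The affine hull of $y',p,p_1,\dots,p_d$ contains $x'$ and every $x_i$, so it is $\mathbb R^d$. Hence $p,p_1,\dots,p_d$ affinely span $H$. Return the equation of $H$ with coprime integer coefficients.

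In all three procedures, each point is obtained through a constant number of constructions. Each construction multiplies the sum of $B$ and the current bit length by at most a polynomial in $d$. This gives the stated bounds. ∎
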